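# Testing a Heavy-Tailed Mean: A Lower Bound for Every Alternative and the Limits of the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammouda, Minsker and Ndaoud considered distributions for which a fraction $\alpha$ of the variance is visible in a sample of size $n$. They identified $n\alpha$ as the effective sample size for inference on a real mean. We ask how far this can be improved when testing whether a mean in $\mathbb R^d$ is zero. The test must be valid, whatever the covariance, when all projections satisfy their condition. It must have power against means in a set $\Theta$ when the covariance is at most the identity.

Let $\delta\le 1/20$, $\alpha\le1/4$ and $n\alpha\gtrsim\log(1/\delta)$. For every $d$ and every $\Theta$, we prove that error $\delta$ in this problem requires as much separation, up to a constant, as error $\delta^{1/\alpha}$ with $n$ standard Gaussian observations. A matching test exists when $d\le n^2\alpha/\log(1/\delta)$, provided the truncation level defining the class is lowered by an absolute factor. In that range the price of heavy tails is a change of confidence level. For $\ell_p$ alternatives with $2\le p<\infty$ and $d\ge(\log(1/\delta)/\alpha)^{p-1}$, the effective sample size is then $n\alpha^{1/p}$.

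## 1 Introduction

Bahadur and Savage (1956) showed that finite variance alone permits no nontrivial test or confidence interval for a mean. Estimation is different: two moments suffice for Gaussian accuracy, both on the line (Catoni, 2012; Devroye et al., 2016) and in Euclidean space (Lugosi and Mendelson, 2019).

Hammouda, Minsker and Ndaoud (2026), henceforth HMN, measured the gap between these facts. Their classes $\mathcal P_\alpha$ require a fraction $\alpha$ of the variance to come from values common enough to appear in the sample. They obtained the rate $\sigma\sqrt{\log(1/\delta)/(n\alpha)}$ for tests and intervals, interpreted $n\alpha$ as an effective sample size, and asked for its counterpart in $\mathbb R^d$.

Their rate has two readings. It is the Gaussian rate with $n$ replaced by $n\alpha$, and it is also the Gaussian rate with $\delta$ replaced by $\delta^{1/\alpha}$. The readings agree on the line but give different rates in higher dimension. Which of them, if either, is correct?

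We answer this question for testing. The second reading gives a lower bound for every alternative in every dimension, and this bound is attained under the conditions of Theorem 2.1(ii). Results on Gaussian signal detection (Baraud, 2002; Ingster and Suslina, 2003) therefore carry over whenever their dependence on the error probability is known.

The closest earlier result is Proposition 3.2 of HMN, which concerns $d=1$. Blanchard and Fermanian (2021) study Euclidean alternatives with unknown covariance for Gaussian or bounded data. Tang et al. (2026) treat heavy-tailed mean testing with known moment bounds. Diakonikolas et al. (2026) study multivariate confidence sets for Gaussian data under an unknown amount of contamination. We know of no earlier result for general alternatives over the classes $\mathcal P_\alpha$.

### 1.1 Notation

We write $L=\log(1/\delta)$ and $\Lambda=L/\alpha$, so that $\delta^{1/\alpha}=e^{-\Lambda}$. The vector $G$ is standard Gaussian in $\mathbb R^d$, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the Euclidean norm. A law $P$ has mean $\mu(P)$ and covariance $\Sigma(P)$. The point mass at $z$ is $\delta_z$. Tests may be randomized.

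## 2 When can the effective sample size be improved?

Fix $\kappa\ge1$ and put $k=\kappa L$.

**Definition.** For a real random variable $\xi$ with mean $0$ and variance $1$, let
$$\alpha_{n,k}(\xi)=\sup\{a\ge0:\ \mathbb E[\xi^2\mathbf 1\{\xi^2\le na/k\}]\ge a\}.$$
The class $\mathcal P_\alpha$ consists of the laws on $\mathbb R^d$ with finite second moments whose nondegenerate one-dimensional projections, once standardized, all satisfy $\alpha_{n,k}\ge\alpha$.

For $d=1$ and $\kappa=1$ this is the class of HMN. It shrinks as $\kappa$ grows, and $\mathcal P_0$ contains every law with finite second moments.

Following HMN, we leave the scale free under the null and control it under the alternative. For a nonempty set $\Theta\subset\mathbb R^d$ and $n$ i.i.d. observations, define
$$\mathcal R(\Theta)=\inf_T\Big(\sup_{P\in\mathcal P_\alpha,\ \mu(P)=0}\mathbb P(T=1)+\sup_{P\in\mathcal P_\gamma,\ \mu(P)\in\Theta,\ \Sigma(P)\preceq I}\mathbb P(T=0)\Big).$$
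Any other positive definite covariance bound reduces to $I$ by a linear change of variables. The Gaussian benchmark is
$$\mathcal G(\Theta)=\inf_{\psi:\mathbb R^d\to[0,1]}\Big(\mathbb E\psi(G)+\sup_{\theta\in\Theta}\mathbb E[1-\psi(\theta+G)]\Big).$$
Thus $\mathcal G(\sqrt n\,\Theta)$ is the minimax risk for $n$ observations from $N(\mu,I)$. We assume throughout that
$$0<\delta\le1/20,\qquad 0<\alpha\le1/4,\qquad 0\le\gamma\le1/2,\qquad n\alpha\ge25k.\tag{1}$$
In particular $n\ge100k$.

**Main contribution.** The next theorem compares the two risks.

> **Theorem 2.1.** There are an absolute constant $\kappa_0$ and a constant $C$, depending only on $\kappa$, such that the following holds under (1) for every $d$ and every nonempty $\Theta\subset\mathbb R^d$.
>
> **(i)** If $\mathcal G(C\sqrt n\,\Theta)>\delta^{1/\alpha}$, then $\mathcal R(\Theta)>\delta$.
>
> **(ii)** Suppose that $\kappa\ge\kappa_0$, and that either $d\le n^2\alpha/L$ or $\Theta$ lies in the Euclidean unit ball. If $\mathcal G(C^{-1}\sqrt n\,\Theta)\le\delta^{1/\alpha}$, then $\mathcal R(\Theta)\le\delta$.

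**Remark 2.1.**

(a) Part (i) includes $\kappa=1$. Its alternatives have covariance exactly $I$ and belong to $\mathcal P_{1/2}$. So the impossibility of adaptation found by HMN extends to every $\Theta$.

(b) Part (ii) is false for $\kappa=1$, even on the line (Lemma B.3). The sufficiency half of Proposition 3.2 of HMN therefore also needs a constant in the truncation level.

(c) Part (ii) cannot hold for all $d$ and $\Theta$ without restriction (Lemma B.4).

**Corollary 2.2.** Assume (1), $\kappa\ge\kappa_0$ and $d\le n^2\alpha/L$. Let $\rho_p$ be the infimum of those $\rho$ for which $\mathcal R(\{\|\mu\|_p\ge\rho\})\le\delta$. Up to constants depending only on $p$ and $\kappa$,
$$\rho_p^2\asymp\frac1n\Big(\frac{dL}{\alpha}\Big)^{1/p}+\frac{L}{n\alpha}\quad(2\le p<\infty),\qquad \rho_\infty^2\asymp\frac{\log d}{n}+\frac L{n\alpha}.$$
The lower bounds hold in every dimension. For $p=2$, so does the upper bound.

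**Interpretation.** Call the *effective sample size* the number of Gaussian observations that gives the same separation at error $\delta$. Table 1 shows that it depends on the alternative.

| Alternative | Squared separation | Effective sample size | Reference |
|---|---|---|---|
| $d=1$ | $L/(n\alpha)$ | $n\alpha$ | HMN |
| $\ell_2$, $d\ge\Lambda$ | $\sqrt{dL}/(n\sqrt\alpha)$ | $n\sqrt\alpha$ | Corollary 2.2 |
| $\ell_p$, $2<p<\infty$, $d\ge\Lambda^{p-1}$ | $(dL)^{1/p}/(n\alpha^{1/p})$ | $n\alpha^{1/p}$ | Corollary 2.2 |
| $\ell_\infty$, $\log d\ge\Lambda$ | $(\log d)/n$ | $n$ | Corollary 2.2 |

*Table 1: Orders of magnitude under the assumptions of Corollary 2.2.*

Take the Euclidean case with $d\ge L/\alpha^2$. The Gaussian lower bound and the bound of HMN together give only $\rho_2^2\gtrsim\sqrt{dL}/n$. Substituting $n\alpha$ for $n$ predicts $\sqrt{dL}/(n\alpha)$. The true rate is the geometric mean of the two.

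**Roadmap of the proof of Theorem 2.1.**

1. **Hide the mean.** As in HMN, a rare atom cancels the mean of an alternative. To keep the resulting law in $\mathcal P_\alpha$, we add visible variance along $\mu$, carried by $O(k)$ observations.
2. **Reuse the rest of the sample.** Those observations hold only $O(\kappa n\alpha)$ units of Gaussian information about $\mu$. We resample them about $1/\alpha$ times and keep everything else fixed. This turns error $\delta$ into size $\delta^{1/\alpha}$ at total cost $O(\kappa n)$.
3. **Extract a direction.** For the converse, we turn any Gaussian test with error $e^{-\Lambda}$ into a unit vector $\hat u$ with $\langle\hat u,\mu\rangle\gtrsim\sqrt{\Lambda/n}$, using only two moments. Large means are handled separately.
4. **Test along it.** A one-dimensional test on fresh data is valid over $\mathcal P_\alpha$ and detects a signal of this size.

## 3 A Gaussian testing perspective

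Set
$$q=\frac{48k}{n},\qquad \tau=\frac{L}{20n},\qquad b^2=\frac{8\alpha}{\tau}.$$
Let $\eta$ take the values $0,1,-1$ with probabilities $1-q,q/2,q/2$. Let $X^0\sim N(\mu,I/2)$, and with $X^0,\eta,Z$ independent put
$$X=X^0+\eta Z/\sqrt{2q}.\tag{2}$$
Write $Q_\mu$ for the law of $X$ when $Z\sim N(0,I)$, and $\tilde P_\mu$ for its law when $Z\sim N(b\mu,I)$. Both have mean $\mu$. Finally, let
$$P_\mu=(1-\tau)\tilde P_\mu+\tau\,\delta_{-(1-\tau)\mu/\tau}.$$

**Proposition 3.1.** For every $\mu\in\mathbb R^d$, the law $Q_\mu$ has covariance $I$ and belongs to $\mathcal P_{1/2}$. The law $P_\mu$ has mean zero and belongs to $\mathcal P_\alpha$.

A successful test must therefore tell $Q_\mu$ from $\tilde P_\mu$, which differ only through the shift of $Z$. The next result amplifies this ability.

**Proposition 3.2.** Suppose $\mathcal R(\Theta)\le\delta$. For an integer $J\ge10$, put $c_J^2=2n+4nqb^2J$. There is a test of $\mu=0$, based on one observation from $N(c_J\mu,I)$, with size at most $\delta^{J/10}$ and power at least $1/5$ at every $\mu\in\Theta$.

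The same conclusions apply to confidence sets. Suppose $\hat C$ has coverage $1-\delta/2$ over $\mathcal P_\alpha$. Suppose also that, for laws in $\mathcal P_\gamma$ with covariance at most $I$, it contains each fixed point of $\mu-\Theta$ with probability at most $\delta/2$. Then the test $\mathbf 1\{0\notin\hat C\}$ has risk at most $\delta$, so Theorem 2.1(i) restricts $\Theta$. Conversely, inverting the test of part (ii) gives both properties with $\delta$ in place of $\delta/2$. These statements concern false coverage, not the diameter of $\hat C$.

## 4 On the construction of optimal tests

### 4.1 A test along one direction

The first ingredient is the univariate result of HMN, in a form suited to $\kappa>1$. Like their test, it combines a scale check with a median of means.

**Proposition 4.1.** There is a test based on $\lceil n/2\rceil$ real observations that errs with probability at most $2e^{-k/960}$ in each of the following cases:

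- the law is centered and belongs to $\mathcal P_\alpha$ (null);
- the variance is at most $1$ and the mean is at least $90\sqrt{k/(n\alpha)}$ (alternative).

### 4.2 An estimator of the direction

**Proposition 4.2.** Let $0<\varepsilon\le8^{-4}$. Let $h:\mathbb R^d\to[0,1]$ have bounded derivatives of all orders and satisfy $\mathbb Eh(G)\le\varepsilon$. From $h$ and a Poisson$(m)$ number of i.i.d. copies of $X$, one can construct a random unit vector $\hat u$ with the following property. If $\mathbb EXX^\top\preceq I/2$, and $\theta=\sqrt m\,\mathbb EX$ satisfies $\mathbb Eh(\theta+G)\ge1-\varepsilon$, then
$$\mathbb P\Big(\langle\hat u,\theta\rangle\ge\sqrt{\tfrac18\log(1/\varepsilon)}\Big)\ge1-2\sqrt\varepsilon.$$

The condition on $\mathbb EXX^\top$ excludes large means. For those we use $K=\lceil16L\rceil$ disjoint blocks of size $\lfloor n/(2K)\rfloor$ from the first half of the sample. For each nonempty set of blocks, average the block means and normalize the result if it is nonzero. Call the resulting list $\mathcal U$.

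**Proposition 4.3.** Suppose the covariance is at most $I$ and $n\|\mu\|^2\ge R^2\max(\Lambda,\sqrt{d\Lambda})$ for some $R\ge40$. With probability at least $1-\delta^2$, some $u\in\mathcal U$ satisfies $\sqrt n\langle u,\mu\rangle\ge R\sqrt\Lambda/8$.

### 4.3 An optimal test

Compute $\hat u$ and $\mathcal U$ from the first $\lfloor n/2\rfloor$ observations, with the scaling given in Section A.6. Project the remaining observations on each of these at most $2^K$ directions. Reject if the test of Proposition 4.1 rejects for at least one of them.

Choosing a hypothesis on one part of the data and testing it on the other goes back to Cox (1975). Liu, Yu and Li (2021) and Kim and Ramdas (2024) use it for high-dimensional means. What is needed here is a suitable direction for an arbitrary $\Theta$, and Proposition 4.2 supplies it.

### Final remarks and future directions

Validity over $\mathcal P_\alpha$ always costs at least as much as replacing $\delta$ by $\delta^{1/\alpha}$. Under the conditions of Theorem 2.1(ii), it costs no more. We do not know whether the range $d\le n^2\alpha/L$ is the largest possible, nor the smallest admissible $\kappa_0$. Our test depends on $\Theta$ and on the covariance bound under the alternative, and we make no claim about its computational cost.

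## A Proofs of the main results

We repeatedly use the following standard fact.

**(S)** If $\sum_{i\le M}c_i^2\le c^2$, one observation from $N(c\mu,I)$ can be converted, without knowing $\mu$, into independent observations from $N(c_i\mu,I)$, $i\le M$.

To see this, append $M$ independent standard Gaussian vectors and apply an orthogonal matrix whose first column begins with $c_1/c,\dots,c_M/c$. In particular, $\mathcal G(r\Theta)$ is nonincreasing in $r>0$, so the constant $C$ in Theorem 2.1 may always be increased.

### A.1 Proof of Proposition 3.1

Let $Y$ be a mixture of three real Gaussians with weights $\pi_j\ge q/2$ and second moments $v_j$. Put $v=\mathbb EY^2$. The fourth moment of a Gaussian, centered or not, is at most three times its squared second moment. Hence $\mathbb EY^4\le3\sum_j\pi_jv_j^2\le6v^2/q$, and so
$$\mathbb E[Y^2\mathbf 1\{Y^2\le t\}]\ge v/2\qquad\text{whenever } t\ge 12v/q=nv/(4k).\tag{3}$$

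The covariance of $Q_\mu$ is $I/2+I/2$. Applying (3) to its centered unit projections, with $v=1$ and $t=n/(2k)$, gives $Q_\mu\in\mathcal P_{1/2}$.

The law $P_\mu$ is centered by construction. Fix a unit vector $u$ and put $x=\langle\mu,u\rangle$. Under $\tilde P_\mu$, the variable $Y=\langle X,u\rangle$ is a mixture of the above kind, with
$$v=1+x^2+b^2x^2/2\ge4\alpha x^2/\tau.$$
Its variance under $P_\mu$ is $\sigma^2=(1-\tau)v+(1-\tau)^2x^2/\tau$. Since $\alpha\le1/4$,
$$\alpha\sigma^2\le(1-\tau)(\alpha v+v/4)\le(1-\tau)v/2.$$
Thus $a=(1-\tau)v/(2\sigma^2)$ is at least $\alpha$. Moreover $na\sigma^2/k\ge nv/(4k)$, because $\tau\le1/2$. By (3),
$$\mathbb E_{P_\mu}[Y^2\mathbf 1\{Y^2\le na\sigma^2/k\}]\ge(1-\tau)v/2=a\sigma^2 .$$
Therefore $\alpha_{n,k}(Y/\sigma)\ge a\ge\alpha$. ∎

### A.2 Proofs of Proposition 3.2 and Theorem 2.1(i)

**1. Conditional errors.** We have $(1-\tau)^n>e^{-2n\tau}=\delta^{1/10}$. Since $\mathcal R(\Theta)\le\delta$, some test $T$ has risk at most $\delta^{9/10}(1-\tau)^n$.

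Generate a sample by (2) and write $\omega=(X_i^0,\eta_i)_{i\le n}$. Define

- $e_0(\omega)=\mathbb P(T=0\mid\omega)$ when the $Z_i$ are $N(0,I)$;
- $e_1(\omega,\mu)=\mathbb P(T=1\mid\omega)$ when the $Z_i$ are $N(b\mu,I)$.

The function $e_0$ can be evaluated without knowing $\mu$. For $\mu\in\Theta$, Proposition 3.1 and the inequality $P_\mu^{\otimes n}\ge(1-\tau)^n\tilde P_\mu^{\otimes n}$ give
$$\mathbb E(e_0+e_1)=Q_\mu^{\otimes n}(T=0)+\tilde P_\mu^{\otimes n}(T=1)\le\delta^{9/10}.\tag{4}$$
Put $\beta=2\delta^{9/10}$. Since $20^{7/10}>8$, we have $4\beta\le\delta^{1/5}$.

**2. The Gaussian test.** By (S), one observation from $N(c_J\mu,I)$ yields $X_1^0,\dots,X_n^0$ together with $J\lfloor4nq\rfloor$ copies of $N(b\mu,I)$, all independent. Draw the $\eta_i$, and let $N$ be the number that are nonzero.

If $N>4nq$ or $e_0(\omega)>\beta$, accept $\mu=0$. Otherwise, form $J$ samples by (2). All of them use the same $\omega$, and each uses $N$ fresh copies of $N(b\mu,I)$ for the $Z_i$ with $\eta_i\neq0$. Run $T$ on each sample. Reject $\mu=0$ if at least $J/2$ runs return $T=0$.

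**3. Size.** If $\mu=0$, all the $Z_i$ are standard Gaussian. Given $\omega$, the runs are independent and each returns $0$ with probability $e_0(\omega)$. The runs take place only if $e_0(\omega)\le\beta$. The size is therefore at most
$$2^J\beta^{J/2}=(4\beta)^{J/2}\le\delta^{J/10}.$$

**4. Power.** Let $\mu\in\Theta$. By (4) and Markov's inequality, $\mathbb P(e_0+e_1>\beta)\le1/2$. Also $\mathbb P(N>4nq)\le1/4$. Outside these two events the runs take place, and each returns $1$ with conditional probability at most $\beta$. The power is therefore at least $(1-\delta^{J/10})/4\ge1/5$. This proves Proposition 3.2.

**5. Conclusion.** Take $J=\lceil10C_0/\alpha\rceil$, where $C_0$ is the constant of Lemma B.1. The size is then at most $e^{-C_0\Lambda}$, so that lemma gives $\mathcal G(\sqrt2\,c_J\Theta)\le e^{-\Lambda}$. Since $4nqb^2=30720\,\kappa n\alpha$, the quantity $c_J^2$ is at most an absolute constant times $\kappa n$. This is the contrapositive of part (i). ∎

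### A.3 Proof of Proposition 4.1

**1. Visible variance survives a shift.** Let $\alpha_{n,k}(\xi)\ge\alpha$ and $t_0=n\alpha/k\ge1$. Every $a>0$ in the set defining $\alpha_{n,k}$ satisfies $\mathbb E\min(\xi^2/a,n/k)\ge1$. The left side is continuous and nonincreasing in $a$, so $\mathbb E\min(\xi^2,t_0)\ge\alpha$. We claim that
$$m_z:=\mathbb E\min((\xi-z)^2,t_0)\ge\alpha/16\qquad\text{for every } z\in\mathbb R.\tag{5}$$
We may assume $m_z\le1/16$. Splitting according to whether $(\xi-z)^2\le t_0$ and using Cauchy–Schwarz,
$$|z|\le\mathbb E|\xi-z|\le\sqrt{m_z}+\sqrt{(1+z^2)m_z/t_0}\le\sqrt{m_z}\,(2+|z|).$$
Hence $|z|\le3\sqrt{m_z}$. Minkowski's inequality now gives $\sqrt\alpha\le\sqrt{m_z}+|z|\le4\sqrt{m_z}$, which is (5).

**2. The scale check.** Let $Y_i$ be the observations and $\sigma^2$ their variance. With $t=160n/k$, put
$$U=\sum_{i\le\lfloor n/4\rfloor}\min\big((Y_{2i}-Y_{2i-1})^2/t,\ 1\big).$$
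If $\sigma^2\le1$, then $\mathbb EU\le k/320$. Chernoff's bound gives $\mathbb P(U>k/160)\le e^{-k/960}$.

If the law is in $\mathcal P_\alpha$ and $\sigma^2\ge160/\alpha$, then $t\le\sigma^2t_0$. Conditioning on $Y_{2i-1}$ and using (5), each summand has mean at least $\alpha/(16t_0)=k/(16n)$. So $\mathbb EU\ge k/80$, and $\mathbb P(U\le k/160)\le e^{-k/640}$.

**3. The test.** Let $\hat\nu$ be the median of the means of $\lceil k\rceil$ disjoint blocks, each of size at least $n/(8k)$. By the inequalities of Chebyshev and Hoeffding, $|\hat\nu-\mathbb EY_1|\le6\sigma\sqrt{k/n}$ with probability at least $1-e^{-k/8}$. Reject if
$$U\le k/160\quad\text{and}\quad\hat\nu>80\sqrt{k/(n\alpha)}.$$
Under a null with $\sigma^2\ge160/\alpha$, the first condition has probability at most $e^{-k/640}$. Under a null with smaller variance, the second has probability at most $e^{-k/8}$, because $6\sqrt{160}<80$. Under the alternative, both conditions hold with probability at least $1-2e^{-k/960}$. ∎

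### A.4 Proof of Proposition 4.2

The construction borrows two ideas. The product below is an operator version of the Poisson estimator of an exponential (see Beskos et al., 2006). The vector $w_s$ is an analogue of the Föllmer drift (see Lehec, 2013).

**1. A heat flow driven by the data.** Attach the observations $X_i$ to the points $s_i$ of a Poisson process of rate $m$ on $[0,1]$. Let $H_sh(y)=\mathbb Eh(y+\sqrt sG)$, and define
$$f_s=\prod_{s_i\le s}\big(1+m^{-1/2}\langle X_i,\nabla\rangle\big)H_sh .$$
The operators commute. So $\partial_sf_s=\frac12\Delta f_s$ between arrivals, and an arrival with mark $x$ adds $m^{-1/2}\langle x,\nabla f_{s-}\rangle$. Along each path, $f_s$ and each of its spatial derivatives are bounded uniformly in $s$. Replacing $h$ by $1-h$ replaces $f_s$ by $1-f_s$.

For $v\in\mathbb R^d$, write $[g]_s=\mathbb E_G\,g((1-s)v+\sqrt{1-s}\,G)$, and put
$$V_s=[f_s^2]_s,\qquad B_s=[f_s\nabla f_s]_s,\qquad A_s=[\nabla f_s\nabla f_s^\top]_s .$$
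Then $V_0=\mathbb Eh(v+G)^2$ and $V_1=f_1(0)^2$.

For fixed $g$ we have $\frac d{ds}[g]_s=-[\frac12\Delta g+\langle v,\nabla g\rangle]_s$. Since $\frac12\Delta(f^2)=f\Delta f+\|\nabla f\|^2$, it follows that between arrivals
$$V_s'=-\operatorname{tr}A_s-2\langle v,B_s\rangle .$$
An arrival with mark $x$ changes $V$ by
$$2m^{-1/2}\langle x,B_{s-}\rangle+m^{-1}x^\top A_{s-}x.$$
The coefficients here are predictable and locally bounded, and $X$ has two moments, so the jumps can be compensated. With $S=\mathbb EXX^\top\preceq I/2$, the process $V$ is a local martingale plus the time integral of
$$2\langle\theta-v,B_s\rangle-\operatorname{tr}\big((I-S)A_s\big)\le2\langle\theta-v,B_s\rangle-\tfrac12\operatorname{tr}A_s.\tag{6}$$

**2. The terminal value is large.** Apply (6) to $1-h$ with $v=\theta$. The drift is nonpositive, and a nonnegative local supermartingale is a supermartingale. Hence
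$$\mathbb E(1-f_1(0))^2\le\mathbb E(1-h(\theta+G))^2\le\varepsilon .$$
So $f_1(0)\ge1/2$ with probability at least $1-4\varepsilon$.

**3. The growth identifies a direction.** Now apply (6) to $h$ with $v=0$, and define
$$w_s=\frac{B_s}{V_s+\varepsilon},\qquad W=\int_0^1w_s\,ds,\qquad\hat u=\frac W{\|W\|},$$
with $\hat u$ arbitrary if $W=0$. These quantities do not involve $\theta$.

By Cauchy–Schwarz, $\|B_s\|^2\le V_s\operatorname{tr}A_s$, so $\operatorname{tr}A_s\ge(V_s+\varepsilon)\|w_s\|^2$. The drift of $V$ is therefore at most $(V_s+\varepsilon)\Gamma_s'$, where
$$\Gamma_s=\int_0^s\big(2\langle\theta,w_r\rangle-\tfrac12\|w_r\|^2\big)\,dr .$$
It follows that $(V_s+\varepsilon)e^{-\Gamma_s}$ is a nonnegative supermartingale. Its initial value is at most $2\varepsilon$. With probability at least $1-\sqrt\varepsilon$, its terminal value is at most $2\sqrt\varepsilon$.

Combine this with step 2. With probability at least $1-2\sqrt\varepsilon$, we have $e^{\Gamma_1}\ge1/(8\sqrt\varepsilon)\ge\varepsilon^{-1/4}$. Since $\int_0^1\|w_s\|^2ds\ge\|W\|^2$, on this event
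$$2\langle\theta,W\rangle\ge\tfrac12\|W\|^2+\tfrac14\log(1/\varepsilon)\ge2\|W\|\sqrt{\tfrac18\log(1/\varepsilon)} .$$
The first inequality also shows that $W\neq0$. ∎

### A.5 Proof of Proposition 4.3

Let $E_j$ be the $j$th block mean minus $\mu$. Its covariance is at most $s^2I$, where $s^2=4K/n$. Since $K\le17L\le17\Lambda/4$ and $R\ge40$, we have $\|\mu\|\ge8s$.

Go through the blocks in order, and let $D$ be the sum of the $E_i$ kept so far. Keep block $j$ if
$$\langle E_j,\mu\rangle\ge-4s\|\mu\|,\qquad\langle E_j,D\rangle\le4s\|D\|,\qquad\|E_j\|^2\le16s^2d .$$
This selection is used only in the analysis. Given the past, each condition fails with probability at most $1/16$. The number $M$ of kept blocks therefore stochastically dominates a Binomial$(K,3/4)$ variable. So $M\ge K/2$ with probability at least $1-e^{-K/8}\ge1-\delta^2$.

Let $D_*$ be the largest value of $\|D\|$ during the selection. Each kept block increases $\|D\|^2$ by at most $8sD_*+16s^2d$. Hence $D_*^2\le M(8sD_*+16s^2d)$, which gives $D_*\le8sM+4s\sqrt{Md}$.

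When $M\ge K/2$, the average $w=\mu+D/M$ of the kept block means satisfies
$$\langle w,\mu\rangle\ge\|\mu\|^2/2,\qquad\|w\|\le2\|\mu\|+12\sqrt{d/n}.$$
Consequently
$$\frac{\langle w,\mu\rangle}{\|w\|}\ge\min\Big(\frac{\|\mu\|}8,\ \frac{\|\mu\|^2\sqrt{n/d}}{48}\Big)\ge\frac R8\sqrt{\frac\Lambda n}.\qquad∎$$

### A.6 Proofs of Theorem 2.1(ii) and Corollary 2.2

Take $C\ge5760\sqrt\kappa$ and $\varepsilon=2e^{-\Lambda}$. By (1), $\varepsilon\le2\delta^4\le8^{-4}$ and $\log(1/\varepsilon)\ge\Lambda/2$.

Choose a Gaussian test $\psi$ with risk at most $\varepsilon$ on $C^{-1}\sqrt n\,\Theta$, and put $h(y)=\mathbb E\psi((y+G)/\sqrt2)$. This function has bounded derivatives of all orders. Its errors on $C^{-1}\sqrt{2n}\,\Theta$ equal those of $\psi$ on $C^{-1}\sqrt n\,\Theta$.

Construct $\hat u$ by Proposition 4.2, with $m=n/8$ and observations $4X_i/C$. If the Poisson count exceeds $\lfloor n/2\rfloor$, choose $\hat u$ arbitrarily. This happens with probability at most $e^{-n/24}\le\delta^4$.

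Consider an alternative with mean $\mu\in\Theta$.

- Suppose $\|\mu\|\le C/8$. The second moment matrix of $4X/C$ is at most $(16/C^2+1/4)I\preceq I/2$, and $\theta=\sqrt{2n}\,\mu/C$. Proposition 4.2 gives $\sqrt n\langle\hat u,\mu\rangle\ge C\sqrt\Lambda/6$, except with probability $2\sqrt\varepsilon+\delta^4\le3\delta^2$.
- Suppose $\|\mu\|>C/8$. Then $\Theta$ is not contained in the unit ball, so $d\Lambda\le n^2$. Also $\Lambda\le n$. Proposition 4.3 applies with $R=C/8$.

In both cases, with probability at least $1-3\delta^2$, some listed direction $u$ satisfies
$$\langle u,\mu\rangle\ge\frac C{64}\sqrt{\frac\Lambda n}\ge90\sqrt{\frac k{n\alpha}}.$$

The directions are independent of the second half of the sample. Under the null, every projection is centered and belongs to the univariate class $\mathcal P_\alpha$. Proposition 4.1 and a union bound show that the risk is at most
$$2(2^K+1)e^{-\kappa L/960}+3\delta^2.$$
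Since $K\le17L$, this is at most $\delta$ once $\kappa$ exceeds an absolute constant $\kappa_0$. This proves part (ii).

Corollary 2.2 follows from Theorem 2.1 and Lemma B.2. For $p=2$ and arbitrary $d$, use $\mathcal U$ alone. Proposition 4.3 with $R=720\sqrt\kappa$ then applies to every $\mu$ with $n\|\mu\|^2\ge R^2\max(\Lambda,\sqrt{d\Lambda})$, and the same union bound finishes the proof. ∎

## B Auxiliary results

The first lemma uses the Lipschitz property of Gaussian smoothing (Bakry and Ledoux, 1996). Nagda and Wein (2026) prove related results on boosting Gaussian tests.

**Lemma B.1.** There is an absolute constant $C_0\ge1$ with the following property. If $\lambda\ge1$, $\mathbb E\psi(G)\le e^{-C_0\lambda}$, and $\mathbb E\psi(\theta+G)\ge1/5$ for all $\theta\in\Theta$, then $\mathcal G(\sqrt2\,\Theta)\le e^{-\lambda}$.

*Proof.* Put $h(y)=\mathbb E\psi((y+G)/\sqrt2)\in(0,1)$ and $g=\Phi^{-1}\circ h$. The Neyman–Pearson lemma gives $h(y')\le\Phi(g(y)+\|y-y'\|)$, so $g$ is 1-Lipschitz.

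Let $x=\sqrt{2\lambda}$, and choose $C_0$ so that $2e^{-C_0\lambda}\le\Phi(-2x-5)$ for all $\lambda\ge1$. Markov's inequality gives $\mathbb P(g(G)\le-2x-5)\ge1/2$. For $\theta\in\Theta$ we have $\mathbb Eh(\sqrt2\theta+G)\ge1/5$, so $h(\sqrt2\theta+G)\ge1/10$ with probability at least $1/10$. As $1/10>\Phi(-2)$, this gives $\mathbb P(g(\sqrt2\theta+G)\ge-2)\ge\Phi(-2)$.

By Gaussian isoperimetry, if $F$ is 1-Lipschitz and $\mathbb P(F(G)\le a)\ge\Phi(z)$, then $\mathbb P(F(G)\le a+t)\ge\Phi(z+t)$ for $t\ge0$. Both errors of the test $\mathbf 1\{g\ge-x-4\}$ are therefore at most $\Phi(-x)\le e^{-\lambda}/2$. ∎

The next lemma uses classical arguments (Ingster and Suslina, 2003). We include it because we need the dependence on $\lambda$.

**Lemma B.2.** For $\lambda\ge2$, let $r_p$ be the infimum of those $r$ for which $\mathcal G(\{\|\theta\|_p\ge r\})\le e^{-\lambda}$. Then $r_p^2\asymp(d\lambda)^{1/p}+\lambda$ for $2\le p<\infty$, and $r_\infty^2\asymp\log d+\lambda$. The constants depend only on $p$.

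*Proof.* **Lower bounds.** Take $s$ disjoint groups of $g$ coordinates. In each group independently, set one uniformly chosen coordinate equal to $a$. Set all other coordinates to zero. The resulting Gaussian mixture satisfies
$$1+\chi^2=\big(1+(e^{a^2}-1)/g\big)^s.$$
By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $1/(2(1+\chi^2))$. This exceeds $e^{-\lambda}$ whenever $1+\chi^2\le e^{\lambda/2}$. That condition holds for each of the following choices:

- $s=g=1$ and $a^2=\lambda/2$;
- $s=1$, $g=d$ and $a^2=\log d$;
- when $\lambda\le d$: $s=\lfloor\sqrt{d\lambda}\rfloor$, $g=\lfloor d/s\rfloor$ and $a^2=\log(5/4)$.

The lower bounds follow because $\|\theta\|_p=as^{1/p}$, and because $(d\lambda)^{1/p}\le\lambda$ when $\lambda>d$.

**Upper bounds.** By Lemma B.1, size $e^{-C_0\lambda}$ and power $1/5$ suffice. For $p=\infty$, reject when the largest absolute coordinate is at least $\sqrt{2\log d+2C_0\lambda}$.

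Let $p<\infty$. By (S), at the cost of a factor $\sqrt2$, we may use independent $Y,Y'\sim N(\theta,I)$. Apply $\varphi(y)=\operatorname{sign}(y)|y|^{p-1}$ coordinatewise. The function $x\mapsto\mathbb E\varphi(x+G_1)$ is odd, with derivative $\gtrsim1+|x|^{p-2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\varphi(x+G_1)\lesssim1+|x|^{2p-4}$.

Put $r=\|\theta\|_p$ and $M=\|\theta\|^2+r^p$. Since $\|\theta\|_{2p-2}\le r\le\|\theta\|$,
$$\mathbb E\langle\varphi(Y),\theta\rangle\gtrsim M,\qquad\operatorname{Var}\langle\varphi(Y),\theta\rangle\lesssim\|\theta\|^2+r^{2p-2}\lesssim\frac{M^2}{r^2},\qquad\mathbb E\|\varphi(Y)\|^2\lesssim d+r^{2p-2}.$$
Let $u=\varphi(Y)/\|\varphi(Y)\|$. Once $r$ exceeds a constant, the inequalities of Chebyshev and Markov give $\langle u,\theta\rangle\gtrsim\min(r^p/\sqrt d,\ r)$ with probability at least $1/2$.

If $r^2$ is at least a large multiple of $(d\lambda)^{1/p}+\lambda$, this bound exceeds $t=\sqrt{2C_0\lambda}$. The test $\mathbf 1\{\langle u,Y'\rangle\ge t\}$ then has size at most $e^{-C_0\lambda}$ and power at least $1/4$. ∎

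**Lemma B.3.** If $d=1$ and $\kappa=1$, then $\mathcal R(\{\mu\})\ge\delta\,e^{L^2/(3n)}>\delta$ for every $\mu\in\mathbb R$.

*Proof.* Put $t=n/L\ge100$ and $\pi=1/(1+t)$. Let $Q$ be uniform on $\{\mu-1,\mu+1\}$, and let $P=(1-\pi)Q+\pi\delta_{-t\mu}$. Then $Q$ has variance $1$ and belongs to $\mathcal P_1$.

The law $P$ is centered, with variance $\sigma^2=1-\pi+t\mu^2$. Both $t^2\mu^2$ and $(|\mu|+1)^2$ are at most $t\sigma^2$, so $P\in\mathcal P_1$. Since $P^{\otimes n}\ge(1-\pi)^nQ^{\otimes n}$, the two errors of any test sum to at least $(1+L/n)^{-n}$. It remains to use $\log(1+x)\le x-x^2/3$ for $0\le x\le1/3$. ∎

The last obstruction is a testing analogue of the one found by Aden-Ali et al. (2026) for $\ell_\infty$ estimation.

**Lemma B.4.** Let $\gamma=0$, $d\ge4^n$ and $\rho=d^{1/(2n)}/2$. Then $\mathcal R(\{\|\mu\|_\infty\ge\rho\})\ge1/4$. By Lemma B.2, the implication in Theorem 2.1(ii) therefore fails for this alternative when $(\log d)/n$ is large enough.

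*Proof.* Under the null, let the coordinates be $G_j/\sqrt2+\rho\zeta_j$, with all variables independent. Here $\zeta_j$ equals $1$ and $-1$ with probability $1/(4\rho^2)$ each, and is zero otherwise.

Every unit projection has the law of $\xi=G_1/\sqrt2+Z$, where $Z$ is symmetric, independent of $G_1$, and of variance $1/2$. On the event $\{|G_1|\le2,\ |Z|\le2\}$ we have $\xi^2\le12\le n/(4k)$. By symmetry and Chebyshev's inequality, this event contributes at least
$$\tfrac12\,\mathbb E[G_1^2\mathbf 1\{|G_1|\le2\}]\cdot\tfrac78>\tfrac14$$
to $\mathbb E\xi^2$. So the null law belongs to $\mathcal P_{1/4}$.

Conditioning on $\zeta_j=1$ gives a law with mean $\rho e_j$ and covariance at most $I$. Choose $j$ uniformly and draw $n$ observations from that law. Even if all the $\zeta$'s are revealed, the $\chi^2$ divergence from the null sample is at most $(4\rho^2)^n/d=1$. The two errors of any test thus sum to at least $1/4$. ∎
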